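# Sharp KŁ Thresholds for Momentum in Adaptive Cubic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive cubic regularization method with momentum (ARCm) of Gao and Ng converges to a single point under the Kurdyka–Łojasiewicz (KŁ) property. Its momentum coefficient $\beta_k$ must pass a descent test and obey a cap that forces $\beta_k\to0$. We determine how far this cap can be relaxed, for exact cubic steps and level-bounded objectives with locally Lipschitz Hessian. Any constant cap below one preserves the global rate $O(T^{-1/3})$, and preserves convergence of the iterates for every KŁ exponent $\theta$. With the cap $k/(k+A)$, $A>1$, convergence is guaranteed if and only if $\theta>1/5$. With the cap one, it is guaranteed if and only if $\theta>1/3$, and for real analytic objectives if and only if $\theta>1/5$. In particular, there are polynomials on which the iterates go around a circle forever, although every momentum step passes the descent test.

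## 1 Introduction

We consider the smooth nonconvex problem
$$\min_{x\in\mathbb R^d}f(x).$$
The cubic regularization method (CR) [8] moves from $x_k$ to $y_{k+1}=x_k+s_k$, where $s_k$ minimizes
$$m_k(s)=f(x_k)+\nabla f(x_k)^\top s+\tfrac12s^\top\nabla^2f(x_k)s+\tfrac{\sigma_k}{6}\|s\|^3 .$$
Cartis et al. [4] adapt $\sigma_k$ to the observed decrease. Zhou et al. [11] obtained local rates for CR under the KŁ property, and Wang et al. [10] added an extrapolation step.

Gao and Ng [5] combined the adaptive method with heavy-ball momentum. Their method, ARCm, sets $v_k=\beta_kv_{k-1}+s_k$ and $x_{k+1}=x_k+v_k$, subject to
$$f(x_{k+1})\le f(y_{k+1}),\tag{1.1}$$
$$0\le\beta_k\le\min\{\tau,\ \alpha_1\|s_k\|,\ \alpha_2\|s_k\|^2\},\qquad\tau<1.\tag{1.2}$$
They prove a global rate $O(T^{-1/3})$ and, under the KŁ property, convergence of the whole sequence with explicit rates.

The cap (1.2) makes the momentum vanish near a solution, whereas classical schedules such as $k/(k+3)$ let it tend to one. The test (1.1) already guarantees the decrease of a plain cubic step. We therefore ask how much of the cap is needed, and study the following method.

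---
**Algorithm 1** ARCm with a relaxed cap

**Input:** $x_0$, $v_{-1}$ (zero by default), $\sigma_0\ge\sigma_{\min}>0$, $\gamma_1>1\ge\gamma_2>\gamma_3>0$, $0<\eta_1<\eta_2<1$, and $0<\tau<\infty$.

For $k=0,1,\dots$:

1. Take $s_k\in\arg\min m_k$ and set $y_{k+1}=x_k+s_k$. Stop if $s_k=0$.
2. Compute $\rho_k=\dfrac{f(x_k)-f(y_{k+1})}{f(x_k)-m_k(s_k)}$. If $\rho_k\le\eta_1$, replace $\sigma_k$ by $\gamma_1\sigma_k$ and return to Step 1.
3. Select $\beta_k\in[0,\tau]$ so that $v_k=\beta_kv_{k-1}+s_k$ and $x_{k+1}=x_k+v_k$ satisfy (1.1).
4. Set $\sigma_{k+1}=\max\{\sigma_{\min},\gamma\sigma_k\}$, with $\gamma=\gamma_3$ if $\rho_k>\eta_2$ and $\gamma=\gamma_2$ otherwise.
---

Here $k$ counts successful iterations. Step 4 enforces $\sigma_k\ge\sigma_{\min}$ in both branches, as the analysis in [5] also requires.

The table gives the KŁ exponents $\theta$ for which every run converges. We use the convention of [5], in which $|x|^q$ has exponent $1/q$. Bold entries are necessary and sufficient.

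| Cap on $\beta_k$ | Objectives satisfying Assumption 2.1 | Those that are also real analytic |
|---|---|---|
| $\tau<1$ | every $\theta$ | every $\theta$ |
| $k/(k+A)$, $A>1$ | $\boldsymbol{\theta>1/5}$ | $\theta>1/5$ suffices |
| $\tau=1$ | $\boldsymbol{\theta>1/3}$ | $\boldsymbol{\theta>1/5}$ |
| $1<\tau<\infty$ | $\boldsymbol{\theta>1/3}$ | $\theta>1/3$ suffices, $\theta>1/5$ is necessary |

The results are organized as follows.

- For $\tau<1$, the terms $\alpha_1\|s_k\|$ and $\alpha_2\|s_k\|^2$ can be deleted from (1.2). The global rate, the convergence of the iterates, and the linear and sublinear local rates of [5] all survive (Theorems 2.1 and 2.2).
- For larger caps, we prove convergence above each threshold in the table (Theorems 2.3–2.5).
- We construct nonconvergent runs with $\beta_k<1$ on polynomials of exponent $1/q$, for every integer $q\ge5$. For $q=4$ the run converges with error of order $k^{-1/2}$, whereas the rate under (1.2) is $O(k^{-2})$ (Theorem 3.1).
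- Two nonanalytic examples give the other lower thresholds. One uses exactly the schedule $\beta_k=k/(k+A)$ (Theorems 3.2 and 3.3).

The closest earlier results on nonconvergence concern different settings. The smooth example of Absil et al. [1] has a circle of limit points, but it does not have the KŁ property. Cabot et al. [3] showed that the heavy-ball differential equation may fail to converge on a flat set of minimizers when its friction vanishes. Haraux and Jendoubi [6] proved convergence of such equations under a Łojasiewicz inequality when the friction vanishes slowly enough. Those trajectories are not subject to a descent test. Tests like (1.1) are used in [7, 10] to make momentum safe on nonconvex problems. To our knowledge, the thresholds above are new.

## 2 Convergence with a Relaxed Cap

**Assumption 2.1.** The function $f$ is twice differentiable, $\nabla^2f$ is locally Lipschitz, and all sublevel sets of $f$ are bounded.

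This assumption holds throughout. A *run* is an infinite sequence generated by Algorithm 1 with any admissible choices of $s_k$ and $\beta_k$. The results of this section allow any $v_{-1}$. We write
$$g_k=\nabla f(x_k),\quad H_k=\nabla^2f(x_k),\quad r_k=\|s_k\|,\quad \ell_k=\|v_k\|,\quad e_k=f(x_k)-\bar f,$$
where $\bar f=\lim_k f(x_k)$. Positive constants $c,C$ may change from line to line and may depend on the run, but not on $k$.

**Proposition 2.1** ([8], [4, Theorem 3.1]). *A vector $s$ is a global minimizer of $m_k$ if and only if*
$$g_k+\big(H_k+\tfrac{\sigma_k}2\|s\|I\big)s=0,\qquad H_k+\tfrac{\sigma_k}2\|s\|I\succeq0.\tag{2.1}$$
*In that case $f(x_k)-m_k(s)=\frac12s^\top H_ks+\frac{\sigma_k}3\|s\|^3\ge\frac{\sigma_k}{12}\|s\|^3$.*

**Lemma 2.1.** *In every run, $\sigma_k$ and the number of rejections per iteration are bounded. Moreover,*
$$e_k-e_{k+1}\ge c\,(r_k^3+\|g_k\|^2),\quad \|\nabla f(y_{k+1})\|\le Cr_k^2,\quad \|g_k\|\le Cr_k,\quad H_k\succeq-Cr_kI,\tag{2.2}$$
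*and, for $k\ge1$,*
$$g_{k+1}=\beta_k(g_k-g_{k-1})+\xi_k,\qquad\|\xi_k\|\le C(r_k^2+\beta_k\ell_{k-1}^2).\tag{2.3}$$

*Proof.* The iterates stay in a compact sublevel set. Since $m_k(s_k)\le f(x_k)$ and $\sigma_k\ge\sigma_{\min}$, all trial points lie in a fixed ball. Let $L$ be a Lipschitz constant of the Hessian on a ball containing the iterates and the trial points. If $\sigma_k\ge L$, then $\rho_k\ge1$. Hence $\sigma_k\le\max\{\sigma_0,\gamma_1L\}$, and the number of consecutive rejections is bounded.

Comparing $s_k$ with $-tg_k$ for a small fixed $t>0$ gives $f(x_k)-m_k(s_k)\ge c\|g_k\|^2$. Together with Proposition 2.1, $\rho_k>\eta_1$ and (1.1), this proves the first inequality in (2.2). The other three follow from (2.1) and Taylor's formula.

Taylor's formula at $x_k$ also gives
$$g_{k+1}=g_k+H_ks_k+\beta_kH_kv_{k-1}+O(\ell_k^2),\qquad H_kv_{k-1}=g_k-g_{k-1}+O(\ell_{k-1}^2).$$
Now (2.3) follows from $g_k+H_ks_k=O(r_k^2)$ and $\ell_k^2\le2r_k^2+2\tau\beta_k\ell_{k-1}^2$. ∎

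In particular, $e_k>0$ and $\sum r_k^3<\infty$. The set $\bar{\mathcal X}$ of accumulation points is compact, and it consists of second-order critical points with value $\bar f$.

### 2.1 Global Convergence

In [5], the term $\alpha_2\|s_k\|^2$ limits the change in the gradient caused by momentum. Identity (2.3) makes it unnecessary.

**Theorem 2.1.** *Let $\tau<1$ and $\mu(x)=\max\{\|\nabla f(x)\|^{1/2},-\lambda_{\min}(\nabla^2f(x))\}$. Every run satisfies $\sum_k\mu(x_k)^3<\infty$. Hence $\min_{k\le T}\mu(x_k)=O(T^{-1/3})$.*

*Proof.* Since $\ell_k\le\tau\ell_{k-1}+r_k$, Young's convolution inequality gives $\sum\ell_k^3<\infty$. Thus $\sum\|\xi_k\|^{3/2}<\infty$. By (2.3),
$$g_{k+1}-g_k=-(1-\beta_k)g_k-\beta_kg_{k-1}+\xi_k .$$
A second application of (2.3) yields
$$\|g_{k+2}\|\le\tau\max\{\|g_k\|,\|g_{k-1}\|\}+\|\xi_k\|+\|\xi_{k+1}\|.$$

Put $\omega=\tau^{1/3}$. Choose $M_0$ so that $M_j:=\omega^jM_0\ge\|g_j\|$ for $j\le2$, and define $M_{k+2}=\omega M_{k+1}+\|\xi_k\|+\|\xi_{k+1}\|$ for $k\ge1$. Then $\tau\max\{M_k,M_{k-1}\}\le\omega M_{k+1}$, so $\|g_k\|\le M_k$ by induction. Young's inequality gives $\sum\|g_k\|^{3/2}<\infty$. Finally, $-\lambda_{\min}(H_k)\le Cr_k$. ∎

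### 2.2 Local Convergence

**Definition 2.1.** Let $f$ equal $\bar f$ on a compact set. We say that $f$ has *exponent* $\theta\in(0,1)$ on this set if
$$(f(x)-\bar f)^{1-\theta}\le C\|\nabla f(x)\|$$
for all $x$ near the set with $f(x)>\bar f$.

This is the KŁ inequality used in [5]. Exponent $\theta$ implies every smaller exponent. In this subsection, $f$ is assumed to have exponent $\theta$ on $\bar{\mathcal X}$. A run has *finite length* if $\sum\ell_k<\infty$, in which case it converges.

The first lemma is the usual KŁ estimate (compare [11]). It holds for any momentum that passes (1.1).

**Lemma 2.2.** *If $\theta<1/3$, then*
$$e_k=O(k^{-2/(1-3\theta)}),\qquad\sum_{j\ge k}r_j=O(k^{-a}),\qquad a:=\frac{2\theta}{1-3\theta}.$$
*If $\theta\ge1/3$, then $e_k$ and $r_k$ decay at least geometrically.*

*Proof.* The points $y_{k+1}$ approach $\bar{\mathcal X}$, and $f(y_{k+1})\ge f(x_{k+1})>\bar f$. Hence, for large $k$,
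$$e_{k+1}^{1-\theta}\le C\|\nabla f(y_{k+1})\|\le Cr_k^2.\tag{2.4}$$
By (2.2), $e_k-e_{k+1}\ge ce_{k+1}^p$ with $p=3(1-\theta)/2$. Taking $\theta=1/3$ gives the last assertion.

If $\theta<1/3$, then $p>1$. For small $t$, at most $1+Ct^{1-p}$ indices have $e_k\in(t,2t]$. Summing over dyadic intervals gives $e_k=O(k^{-1/(p-1)})$. By Hölder's inequality,
$$\sum_{j=k}^{2k-1}r_j\le Ck^{2/3}e_k^{1/3}=O(k^{-a}).$$
Summing over dyadic blocks finishes the proof. ∎

**Theorem 2.2.** *If $\tau<1$, every run has finite length. Its limit $\bar x$ satisfies $\|x_k-\bar x\|=O(k^{-2\theta/(1-3\theta)})$ when $\theta<1/3$. When $\theta\ge1/3$, the error decays at least geometrically.*

*Proof.* From $\ell_k\le\tau\ell_{k-1}+r_k$ we obtain
$$(1-\tau)\sum_{j\ge k}\ell_j\le\tau\ell_{k-1}+\sum_{j\ge k}r_j,\qquad \ell_{k-1}\le\tau^k\ell_{-1}+\sum_{j<k}\tau^{k-1-j}r_j.$$
Apply Lemma 2.2. ∎

The number $1/5$ enters through the equivalence $a>1\iff\theta>1/5$.

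**Theorem 2.3.** *Let $A>1$ and $\theta>1/5$. Every run with $\beta_k\le k/(k+A)$ has finite length.*

*Proof.* We may assume $\theta<1/3$. We have $\beta_0=0$ and $\prod_{i=j+1}^k\beta_i\le C((j+1)/(k+1))^A$. Therefore
$$\sum_k\ell_k\le\sum_jr_j\sum_{k\ge j}\prod_{i=j+1}^k\beta_i\le C\sum_j(j+1)r_j.$$
The block $k\le j<2k$ contributes $O(k^{1-a})$ to the last sum, and $a>1$. ∎

When the only cap is $\beta_k\le1$, a small velocity can persist for an arbitrarily long time. We will show that the iterates then move almost along a straight line. The next lemma limits such motion near an analytic level set.

We use two facts from [2, Theorems 3.14 and 6.4]. First, the fibres of a projection of a compact subanalytic set have a uniformly bounded number of connected components. Second, if $F$ and $G$ are continuous subanalytic functions on a compact subanalytic set, and $F=0$ implies $G=0$, then $|G|\le C|F|^\nu$ for some $\nu\in(0,1]$.

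**Lemma 2.3.** *Let $f$ be real analytic and let $\mathcal B$ be a closed ball. There are an integer $m\ge1$ and $\nu\in(0,1]$ such that all collinear points $p_0,\dots,p_m\in\mathcal B$ satisfy*
$$\min_{i<j}\|p_i-p_j\|\le C\max_i|f(p_i)-\bar f|^\nu.$$

*Proof.* The set $Z=\{x\in\mathcal B:f(x)=\bar f\}$ contains no segment. Otherwise $f$ would be constant on a whole line, contrary to Assumption 2.1. Apply the first fact to
$$\{(p,u,t):p\in\mathcal B,\ \|u\|=1,\ p+tu\in Z\}$$
and its projection to $(p,u)$. It follows that, for some $m$, every line meets $Z$ in at most $m$ points. So, on the compact set of collinear $(m+1)$-tuples in $\mathcal B$, the left side of the claim vanishes whenever the right side does. Apply the second fact. ∎

**Theorem 2.4.** *Let $f$ be real analytic, $\tau=1$ and $\theta>1/5$. Every run has finite length, and $\|x_k-\bar x\|=O(k^{-b})$ for some $b>0$.*

*Proof.* We may assume $\theta<1/3$. Fix a large $k$. For $k\le j\le2k$, put
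$$\pi_j=\prod_{i=k}^j\beta_i,\qquad p_j=x_k+\Big(\sum_{i=k}^{j-1}\pi_i\Big)v_{k-1}.$$
The points $p_j$ advance along a ray, and their gaps $\pi_j\ell_{k-1}$ are nonincreasing. Since $\beta_i\le1$, Lemma 2.2 gives
$$\|v_j-\pi_jv_{k-1}\|\le\sum_{i\ge k}r_i\le Ck^{-a},\qquad\|x_j-p_j\|\le Ck^{1-a}.\tag{2.5}$$
Hence the $p_j$ lie in a ball independent of $k$, and $|f(p_j)-\bar f|\le Ck^{1-a}$. Let $m,\nu$ be given by Lemma 2.3, and put $b=\nu(a-1)$. There is a constant $C_1$ such that
$$\text{among any }m+1\text{ of the points }p_j,\text{ two are within distance }C_1k^{-b}.\tag{2.6}$$

First apply (2.6) to $p_k,\dots,p_{k+m}$. Their smallest gap is the last one, so (2.5) gives $\ell_{k+m-1}\le Ck^{-b}$. This holds for every large $k$. We can therefore choose $C_2>C_1$ such that $\ell_{k-1}\le D_k:=C_2k^{-b}$ for all large $k$.

All gaps between consecutive $p_j$ are now at most $D_k$. Suppose that $\|p_{2k}-p_k\|\ge2mD_k$. For $i=0,\dots,m$, select the first $p_j$ at distance at least $2iD_k$ from $p_k$. These $m+1$ points are at least $D_k$ apart, contradicting (2.6). Consequently,
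$$\sum_{j=k}^{2k-1}\ell_j\le\|p_{2k}-p_k\|+Ck^{1-a}\le Ck^{-b}.$$
Sum over dyadic blocks. ∎

Without analyticity we need $\theta>1/3$. For local minimizers, the next lemma is due to Rebjock and Boumal [9, Remark 2.21]. We give a proof that covers all second-order critical points.

**Lemma 2.4.** *If $\theta>1/3$, then $f$ has exponent $1/2$ on $\bar{\mathcal X}$.*

*Proof.* By compactness, it suffices to work near one point of $\bar{\mathcal X}$. Take this point to be $0$, with $\bar f=0$. Write $x=(u,w)$, with $u$ in the range and $w$ in the kernel of $\nabla^2f(0)\succeq0$.

Near $0$, the function $f$ is uniformly strongly convex in $u$. The equation $\nabla_uf(u,w)=0$ has a $C^1$ solution $u(w)$, and $u(w)=O(\|w\|^2)$ because $\nabla_uf(0,w)=O(\|w\|^2)$. Thus $\varphi(w)=f(u(w),w)$ satisfies
$$|\varphi(w)|\le C\|w\|^3,\qquad\|\nabla\varphi(w)\|=\|\nabla f(u(w),w)\|.$$
By the KŁ inequality, $\|\nabla(\varphi^\theta)\|\ge c_1>0$ at all points near $0$ where $\varphi>0$.

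Suppose that $\varphi(w_0)>0$ for some $w_0$ of sufficiently small norm $\delta$. Maximize
$$\max\{\varphi(w),0\}^\theta-\tfrac{c_1}2\|w-w_0\|$$
over $\|w-w_0\|\le\delta$. The maximum is positive. On the boundary, the value is at most $C\delta^{3\theta}-c_1\delta/2<0$. So there is an interior maximizer, at which $\varphi>0$ and $\|\nabla(\varphi^\theta)\|\le c_1/2$. This is a contradiction.

Hence $\varphi\le0$ near $0$. Strong convexity in $u$ now gives $f(u,w)\le\varphi(w)+C\|\nabla_uf(u,w)\|^2\le C\|\nabla f(u,w)\|^2$. ∎

**Theorem 2.5.** *If $\theta>1/3$, every run has finite length, for any finite $\tau$.*

*Proof.* By Lemma 2.4, (2.2) and (2.4), for large $k$,
$$ce_k^{1/2}\le\|g_k\|\le Ce_k^{1/2},\qquad r_k\le Ce_k^{1/3},\qquad e_{k+1}\le Ce_k^{4/3}.$$
Every positive power of $e_k$ is therefore summable. Call step $k$ *short* if $\ell_k\le e_k^{3/10}$.

Suppose that $k$ is large and step $k-1$ is short. By (2.3),
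$$\beta_k\big(\|g_{k-1}\|-\|g_k\|-C\ell_{k-1}^2\big)\le\|g_{k+1}\|+Cr_k^2\le Ce_k^{2/3}.$$
The bracket is at least $ce_{k-1}^{1/2}$, because $\|g_k\|\le Ce_{k-1}^{2/3}$ and $\ell_{k-1}^2\le e_{k-1}^{3/5}$. It follows that
$$\ell_k\le Ce_k^{2/3}e_{k-1}^{-1/5}+r_k\le Ce_k^{7/15}+Ce_k^{1/3}\le e_k^{3/10}.$$
So step $k$ is short as well. Thus either all late steps are short, in which case $\sum\ell_k<\infty$, or none of them is.

In the second case, $\ell_k>r_k$ for large $k$, so $\beta_kv_{k-1}\ne0$ and
$$\Big\|\frac{v_k}{\ell_k}-\frac{v_{k-1}}{\ell_{k-1}}\Big\|\le\frac{2r_k}{\ell_k}\le Ce_k^{1/30}.$$
The directions $v_k/\ell_k$ converge to a unit vector $u$. Eventually $\ell_k\le2u^\top(x_{k+1}-x_k)$. The right side telescopes, and the iterates are bounded. ∎

## 3 Runs That Do Not Converge

Fix any $\sigma>0$ and take $\sigma_0=\sigma_{\min}=\sigma$ and $\tau=1$. The other parameters of Algorithm 1 are arbitrary. Every step constructed below has $\rho_k\ge1$, so no step is rejected and $\sigma_k\equiv\sigma$. We identify $\mathbb R^2$ with $\mathbb C$.

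To arrange the first steps of a run, we use the following consequence of Proposition 2.1. If $s\ne0$ and
$$\nabla f(x)=-\tfrac\sigma2\|s\|s,\qquad\nabla^2f(x)=0,\qquad f(x)=f(x+s)+\sigma\|s\|^3,\tag{3.1}$$
then $s$ is the cubic step at $x$, and its ratio is $3$.

### 3.1 Polynomial Objectives

Let $q\ge4$ be an integer, and put
$$f_q(x)=F(\|x\|),\qquad F(R)=(R^2-1)^q,\qquad x\in\mathbb R^2.$$
This polynomial satisfies Assumption 2.1 and has exponent $1/q$ on the unit circle.

For $R=\|x\|>1$, the Hessian is positive definite. The cubic step is $-h(R)x/R$, where
$$h=\frac{2F'}{F''+\sqrt{(F'')^2+2\sigma F'}}.$$
With $n=R-1$, this equals $n^{(q-1)/2}\chi(\sqrt n)$, where $\chi$ is analytic near $0$ and $\chi(0)>0$. In particular, $0<h(R)<R-1$ for $R$ close to $1$. Since $F'''>0$ on $(1,\infty)$, the value after this inward step is strictly below the model value.

Take $R_1>1$ close to $1$, and let $R_{k+1}=R_k-h(R_k)$ be the radii of plain CR. The increments of $(R_k-1)^{-(q-3)/2}$ tend to a positive constant, so
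$$R_k-1\sim c\,k^{-2/(q-3)},\qquad h(R_k)\sim c'\,k^{-(q-1)/(q-3)}.\tag{3.2}$$
We keep these radii and use the momentum only to rotate the iterates.

**Lemma 3.1.** *After discarding finitely many radii and renumbering, there is a strictly decreasing sequence $\phi_k\in(0,1]$ such that*
$$R_k\cos(\phi_k+\phi_{k+1}/2)=R_{k+1}\cos(\phi_{k+1}/2),\qquad\phi_k\asymp k^{-\frac{q-1}{2(q-3)}}.\tag{3.3}$$

*Proof.* Put $\kappa_k=R_{k+1}/R_k=1-h(R_k)/R_k$ and $\omega_k=\arccos\kappa_k$. The form of $h$ gives
$$\omega_k\sim\sqrt{2h(R_k)},\qquad\kappa_{k+1}-\kappa_k\sim h'(R_k)h(R_k).\tag{3.4}$$
Each of these is asymptotic to a positive multiple of a power of $k$. We may thus assume that $\kappa_k$ is strictly increasing and $\omega_k\le1$.

For $\phi\in[0,1]$ and $\kappa\in[\cos1,1)$, define
$$\Gamma(\phi,\kappa)=\arccos\big(\kappa\cos(\phi/2)\big)-\phi/2.$$
Then
$$\partial_\phi\Gamma=\frac12\Big(\frac{\kappa\sin(\phi/2)}{\sqrt{1-\kappa^2\cos^2(\phi/2)}}-1\Big)\in[-\tfrac12,0],\qquad0<\Gamma\le\arccos\kappa.$$
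The map $(\phi_k)\mapsto(\Gamma(\phi_{k+1},\kappa_k))$ is therefore a contraction of $[0,1]^{\mathbb N}$ in the supremum norm. Its fixed point satisfies the identity in (3.3). It also satisfies
$$\omega_k\ge\phi_k\ge\omega_k-\phi_{k+1}/2\ge\omega_k/2,$$
which gives the stated order by (3.2) and (3.4).

It remains to prove monotonicity. The differences $d_k=\phi_k-\phi_{k+1}$ satisfy $d_k=b_k-t_kd_{k+1}$, where $t_k\in[0,\frac12]$ and
$$b_k=\Gamma(\phi_{k+1},\kappa_k)-\Gamma(\phi_{k+1},\kappa_{k+1})=\int_{\kappa_k}^{\kappa_{k+1}}\frac{\cos(\phi_{k+1}/2)\,d\kappa}{\sqrt{1-\kappa^2+\kappa^2\sin^2(\phi_{k+1}/2)}}>0.$$
The expression under the root lies between $(1-o(1))\omega_k^2$ and $(\frac54+o(1))\omega_k^2$. By (3.4), $\limsup b_{k+1}/b_k\le\sqrt5/2<2$. Since $d_k$ is bounded, iterating its recursion gives, for large $k$,
$$d_k=(b_k-t_kb_{k+1})+t_kt_{k+1}(b_{k+2}-t_{k+2}b_{k+3})+\cdots>0.\qquad∎$$

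**Theorem 3.1.** *Let $q\ge4$ be an integer.*

*(i) There is a run on $f_q$, with nonzero initial momentum, in which $0<\beta_k<1$ and $\beta_k$ is always the largest coefficient that passes (1.1). If $q\ge5$, its set of accumulation points is the unit circle. If $q=4$, it converges to a point $\bar x$ of that circle with $\|x_k-\bar x\|\asymp k^{-1/2}$.*

*(ii) There is a polynomial on $\mathbb R^3$ satisfying Assumption 2.1, and a run on it with $v_{-1}=0$ and $\beta_k<1$, which after two iterations is the run of (i) in the plane $\mathbb R^2\times\{0\}$. This polynomial has exponent $1/q$ on the unit circle of that plane.*

*For even $q$, the circle consists of local minimizers in both cases.*

*Proof.* (i) For $k\ge1$, let $x_k=R_ke^{i\vartheta_k}$, where $\vartheta_{k+1}=\vartheta_k+\phi_k$, and let $v_k=x_{k+1}-x_k$. The cubic step at $x_k$ leads to $y_{k+1}=R_{k+1}e^{i\vartheta_k}$, with $\rho_k>1$. Clearly $f_q(x_{k+1})=f_q(y_{k+1})$.

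For $k\ge2$, put $U=e^{i(\vartheta_k+\phi_k/2)}$. Then
$$\frac{x_{k+1}-y_{k+1}}{U}=2iR_{k+1}\sin\frac{\phi_k}2,\qquad\frac{v_{k-1}}U=R_ke^{-i\phi_k/2}-R_{k-1}e^{-i(\phi_{k-1}+\phi_k/2)}.$$
The second number has zero real part by (3.3), and its imaginary part is positive. Hence $x_{k+1}=y_{k+1}+\beta_kv_{k-1}$ for some $\beta_k>0$. Comparing components along $ie^{i\vartheta_k}$ gives
$$\beta_k=\frac{R_{k+1}\sin\phi_k}{R_{k-1}\sin\phi_{k-1}}<1.$$
A larger coefficient would leave the disc of radius $R_{k+1}$ and violate (1.1).

Thus $x_2,x_3,\dots$ is a run with initial momentum $v_1$. For $q\ge5$, we have $\phi_k\to0$ and $\sum\phi_k=\infty$, so every point of the circle is an accumulation point. For $q=4$, we have $\sum_{j\ge k}\phi_j\asymp k^{-1/2}$ and $R_k-1\asymp k^{-2}$.

(ii) We seek a polynomial
$$P(x,z)=f_q(x)+z^2Q(x,z),$$
and set $X_k=(x_k,0)$ for $k\ge1$. At $(x,0)$, the gradient of $P$ is $(\nabla f_q,0)$ and its Hessian is $\operatorname{diag}(\nabla^2f_q,2Q)$. If $Q>0$ on
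$$K=\{(x,0):1\le\|x\|\le R_2\},$$
then the run of (i) is also a run on $P$. It remains to reach $X_2$ with momentum $(v_1,0)$, starting from rest.

Let $s_1$ be the planar cubic step at $x_1$. For $\lambda>\sigma\|s_1\|/2$, put
$$s'=-(\nabla^2f_q(x_1)+\lambda I)^{-1}\nabla f_q(x_1),\qquad z'=\sqrt{4\lambda^2/\sigma^2-\|s'\|^2}>0,\qquad S_1=(s',z').$$
Require $Q(X_1)=-\lambda/2$. By (2.1), $S_1$ is then a global minimizer of the cubic model of $P$ at $X_1$. (So is its reflection in the plane; the run selects $S_1$.) As $\lambda\downarrow\sigma\|s_1\|/2$, its model value tends to the planar model value, which exceeds $f_q(x_2)$. Fix $\lambda$ so that it still exceeds $f_q(x_2)$. Put $Y=X_1+S_1$ and require $P(Y)=f_q(x_2)$. The step $S_1$ then has ratio greater than one.

Next put $S_0=2\big((v_1,0)-S_1\big)$ and $X_0=X_1-S_0$. Require $P$ to satisfy (3.1) at $X_0$ with step $S_0$. The run from $X_0$ with zero momentum moves to $X_1$. With $\beta_1=1/2$, it then moves by $S_0/2+S_1=(v_1,0)$ to $X_2$, and (1.1) holds with equality.

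The points $X_0,Y,X_1$ have last coordinates $2z',z',0$. Our requirements therefore prescribe the values of $Q$ at $Y$ and $X_1$, and its derivatives up to order two at $X_0$. Let $Q_0$ be a polynomial with these data, and set
$$Q(X)=Q_0(X)+B\big(\|X-X_0\|^2\|X-X_1\|^2\|X-Y\|^2\big)^N,$$
where $N\ge2$ is an integer with $6N>\deg Q_0$. This preserves the data. For large $B$, we have $Q>0$ on $K$. Also $Q\to\infty$ at infinity, so $P$ has bounded sublevel sets.

Near the circle, $Q>0$ gives $|\partial_zP|\ge c|z|$. Hence $\|\nabla f_q\|\le\|\nabla_xP\|+Cz^2\le C\|\nabla P\|$, and
$$P\le|f_q|+Cz^2\le C\|\nabla P\|^{q/(q-1)}.$$
This is exponent $1/q$. For even $q$, we also have $P\ge0$ near the circle. ∎

**Remark 3.1.** Following the unit circle with steps of length $\ell$ requires an inward correction of order $\ell^2$. The cubic step supplies this correction, so the length of the run is comparable to $\sum\sqrt{r_k}$. Here $r_k\asymp k^{-1-a}$, and the sum diverges exactly when $a\le1$. Thus the example fails to converge precisely where the error $k^{1-a}$ in (2.5) stops tending to zero.

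### 3.2 Nonanalytic Objectives

The remaining examples are obtained by turning the gradient slightly at each iterate. Let $n(x)$ be the distance to a line in $\mathbb R^3$ or to the unit disc in $\mathbb R^2$, and let $q\ge3$ and $c_0>0$. Given a bounded sequence $x_k$ and numbers $\beta_k\in(0,1]$ for $k\ge1$, put
$$n_k=n(x_k),\qquad h_k=\sqrt{2c_0q\,n_k^{q-1}/\sigma},\qquad s_k=x_{k+1}-x_k-\beta_k(x_k-x_{k-1}).$$

**Lemma 3.2.** *There is $\delta=\delta(q)>0$ with the following property. Let $f_0\ge0$ satisfy Assumption 2.1. Suppose that, for all large $k$, we have $f_0=c_0n^q$ on the ball of radius $2h_k$ about $x_k$, and*
$$\|s_k+h_k\nabla n(x_k)\|\le\delta h_k,\qquad h_k\le\delta n_k,\qquad0<n_{k+1}\le n_k-\tfrac32h_k.\tag{3.5}$$
*Then there are an objective $f$ satisfying Assumption 2.1 and a run on $f$, with $v_{-1}=0$ and the given coefficients, whose iterates equal $x_k$ for all large $k$. For large $k$, inequality (1.1) is strict. Near the accumulation points,*
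$$\tfrac12f_0\le f\le2f_0,\qquad\|\nabla f\|\ge\tfrac12\|\nabla f_0\|.\tag{3.6}$$

*Proof.* Let the hypotheses hold for $k\ge k_0-1$, where $k_0\ge2$. They imply $n_k\downarrow0$ and $h_k\downarrow0$. In this proof, implied constants depend only on $q$. We have
$$\nabla f_0(x_k)=\tfrac\sigma2h_k^2\,\nabla n(x_k),\qquad0\preceq\nabla^2f_0(x_k)\preceq\frac{(q-1)\sigma h_k^2}{2n_k}I.$$
So the vector
$$b_k=-\big(\nabla^2f_0(x_k)+\tfrac\sigma2\|s_k\|I\big)s_k-\nabla f_0(x_k)$$
has norm $O(\delta\sigma h_k^2)$. Fix a smooth function $\psi$ that is supported in the unit ball and equals $1$ near $0$. Define
$$f(x)=f_0(x)+\sum_{k\ge k_0}b_k^\top(x-x_k)\,\psi\big(8(x-x_k)/h_k\big).$$

The $k$th term is supported in the shell $|n-n_k|\le h_k/8$, and these shells are disjoint by (3.5). Its derivatives of order $j\le3$ are $O(\delta\sigma h_k^{3-j})$. The sum therefore converges in $C^2$ and has a Lipschitz Hessian. On the support of the $k$th term,
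$$\|\nabla f_0\|=(1+O(\delta))\tfrac\sigma2h_k^2,\qquad f_0=(1+O(\delta))\tfrac{\sigma}{2q}h_k^2n_k.$$
This gives (3.6) for small $\delta$.

By (2.1), $s_k$ is the cubic step of $f$ at $x_k$ for $k\ge k_0$. The point $y_{k+1}=x_k+s_k$ satisfies $|n(y_{k+1})-(n_k-h_k)|\le\delta h_k$, so it lies strictly between shells $k$ and $k+1$. Hence $f=f_0$ at $x_k$, $y_{k+1}$ and $x_{k+1}$, and (1.1) is strict. The actual decrease of the cubic step is $(\frac12+O(\delta))\sigma h_k^3$, and the predicted decrease is $(\frac13+O(\delta))\sigma h_k^3$. Thus $\rho_k>1$.

It remains to arrange the start. Keep $x_{k_0-1}$. For $k=k_0-1,\dots,1$ in turn, choose a new $x_{k-1}$ so far away that $x_{k-1}$ and
$$y_{k+1}=x_{k+1}-\beta_k(x_k-x_{k-1})$$
are distinct and lie outside a ball containing all points and supports already chosen. This is possible because $\beta_k>0$ and $x_{k+1}\ne x_k$. Put $y_1=x_1$. Finally, modify $f$ by smooth bumps near these finitely many points so that, for $k<k_0$, we have $f(y_{k+1})=f(x_{k+1})$ and (3.1) holds at $x_k$ with step $y_{k+1}-x_k$. This does not affect the later steps or a neighborhood of the accumulation points. ∎

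**Theorem 3.2.** *For every $A>0$, there are an objective on $\mathbb R^2$ satisfying Assumption 2.1 and a run with $v_{-1}=0$ and $\beta_k=k/(k+A)$ whose set of accumulation points is the unit circle. These points are local minimizers, and the objective has exponent $1/5$ on them.*

*Proof.* Let $n(x)=\max\{\|x\|-1,0\}$ and $f_0=c_0n^5$. Choose $M>|A-1|/\delta$, and put
$$x_k=\Big(1+\frac{2M^2}k\Big)e^{iM\log k}\quad(k\ge1),$$
with $x_0$ arbitrary. Choose $c_0$ so that $h_k=n_k^2/(4M^2)=M^2/k^2$. Taylor expansion in $k$ gives
$$s_k=(x_{k+1}-2x_k+x_{k-1})+\frac A{k+A}(x_k-x_{k-1})=\frac{-M^2+i(A-1)M}{k^2}\,e^{iM\log k}+O(k^{-3}).$$
Moreover, $h_k/n_k=1/(2k)$ and $n_k-n_{k+1}=2M^2/(k(k+1))$. So (3.5) holds for large $k$, and Lemma 3.2 applies. The angles $M\log k$ tend to infinity with increments tending to zero. The remaining assertions follow from (3.6). ∎

**Theorem 3.3.** *There are an objective on $\mathbb R^3$ satisfying Assumption 2.1 and a nonconvergent run with $v_{-1}=0$ and $\beta_k\le1$. Its accumulation points are local minimizers, and the objective has exponent $1/3$ on them.*

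*Proof.* Write $x=(u,w)\in\mathbb R\times\mathbb C$ and $n(x)=|w|$. For small $\epsilon>0$, let
$$f_0(u,w)=\frac{\sigma\epsilon^4}6|w|^3+\max\{|u|-2,0\}^3,\qquad\zeta=e^{-2\epsilon^2+i\epsilon},\qquad w_k=\zeta^k.$$
Then $h_k=\epsilon^2|w_k|$, and the last two conditions in (3.5) hold.

Define $u_{k+1}=u_k+d_k$, with $u_0=d_0=0$. For $k\ge1$, repeat the following three phases, with the sign $\varsigma$ alternating between $+1$ and $-1$.

1. Take one step with $\beta_k=1$ and $d_k=\varsigma\epsilon^3|w_k|$.
2. While $\varsigma u_k<1$, take $\beta_k=1$ and $d_k=d_{k-1}$.
3. While $|d_{k-1}|>\epsilon^3|w_k|$, take $\beta_k=|\zeta|^2$ and $d_k=\beta_kd_{k-1}$.

Phase 2 ends because its speed is a positive constant. Phase 3 ends because each of its steps multiplies $|d_{k-1}|/|w_k|$ by $|\zeta|<1$. Hence $u_k\ge1$ and $u_k\le-1$ both occur infinitely often. Since $|d_k|\le\epsilon^3$,
$$|u_k|\le1+\frac{\epsilon^3}{1-|\zeta|^2}=1+O(\epsilon).$$
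So the second term of $f_0$ vanishes on the balls in Lemma 3.2.

The $u$-component of $s_k$ has size at most $2\epsilon^3|w_k|$ in Phase 1, and is zero otherwise. Its $w$-component is
$$\big(\zeta-2+\zeta^{-1}+(1-\beta_k)(1-\zeta^{-1})\big)w_k=\big(-\epsilon^2+O(\epsilon^3)\big)w_k.$$
Thus the first condition in (3.5) also holds for small $\epsilon$. Apply Lemma 3.2. Since $f_0^{2/3}\le C\|\nabla f_0\|$, the remaining assertions follow from (3.6). ∎

Exponent $\theta$ implies every smaller exponent, and a run with $\tau=1$ is also a run for every $\tau>1$. Theorems 3.1–3.3 therefore prove all the necessity claims in the table of Section 1, with zero initial momentum.

## 4 Conclusion and Future Work

The step-dependent caps of ARCm are not needed for its global rate or for convergence under the KŁ property. The strict inequality $\tau<1$ is needed for the latter, even on polynomials. At $\tau=1$, the descent test guarantees convergence exactly for $\theta>1/3$, or for $\theta>1/5$ if the objective is analytic.

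Our examples are worst-case runs, and we do not claim that nonconvergence is typical. We also do not claim the superlinear rate of [5] for the iterates once (1.2) is removed. Two analytic entries of the table remain open: the exact thresholds for $\tau>1$ and for the cap $k/(k+A)$ with $A>1$. Another open question is whether the thresholds persist with inexact subproblem solutions.
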